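# Random-Walk Encodings Determine Feasibility of Symmetric Circulant Programs Exactly at Prime-Power Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk positional encodings (RWPE) lift encoders for mixed-integer linear programs (MILPs) above the one-dimensional Weisfeiler–Leman (1-WL) test, and bipartite circulants have been used to measure that gain. We ask whether RWPE determines the feasibility of the set-partitioning program that a circulant represents. The answer depends on the index $k$, the number of variables divided by the degree. For symmetric circulants, RWPE determines feasibility if and only if $k$ is a prime power. At every other index $k\ge2$ we construct two connected instances whose encodings agree at all walk lengths. In the first, $k$ columns partition the rows. In the second, every two columns intersect. It follows that, among circulant graphs, the spectrum determines the existence of a perfect code of size $k\ge 2$ exactly when $k$ is a prime power. We also give an explicit pair of index 15, and we observe that the two-dimensional folklore test (2-FWL) determines feasibility on all circulants.

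## 1. Introduction

Jahin, Knoblock and Pujara (2026) prove that a class of global-attention MILP encoders is 1-WL bounded. Their test instances are bipartite circulants. RWPE separates their main pairs, but it misses two further pairs of degree 4, with 10 and 12 variables, at the walk lengths tested.

Confusing two non-isomorphic instances need not harm a predictor, since the instances may have the same answer. On circulants there is a good reason to expect that they do. Set partitioning is feasible exactly when the offset set tiles a cyclic group, and tiling depends only on which Fourier coefficients of that set vanish. RWPE records the magnitude of every Fourier coefficient. It forgets only which frequency each magnitude belongs to.

We therefore ask: *Can a feasible and an infeasible circulant program have the same RWPE at every walk length?*

Our contributions are as follows. **(1)** We show that they can, and for symmetric circulants we determine exactly the indices at which this happens (Section 4). **(2)** At each such index, our pairs have the largest possible gap between their set-packing optima (Sections 4 and 7). **(3)** We give an explicit pair that can be checked by hand (Section 5). **(4)** We deduce from classical results that 2-FWL retains the information that RWPE loses (Section 6).

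## 2. Related Work

**Expressiveness for MILPs.** Chen et al. (2023) give 1-WL-equivalent MILPs that differ in feasibility. RWPE (Dwivedi et al., 2022) separates some 1-WL-equivalent graphs, but spectral invariant architectures remain below 2-FWL (Zhang et al., 2024). On general graphs they can therefore be defeated by the constructions of Cai et al. (1992). Section 6 shows that no argument through 2-FWL equivalence can settle our question.

**Cospectral graphs.** Wiedemann and Zieve (2007) is the closest earlier work. They prove that a 0/1 circulant of degree at most 3 is determined among circulants, up to row and column permutations, by its singular values. They also show that this fails at degree 4. Brown (2009) constructs families of cospectral non-isomorphic circulant graphs. These results concern isomorphism rather than feasibility. Cospectral regular graphs are known to differ in having a perfect matching (Blázsik et al., 2015) and in several NP-hard properties (Etesami and Haemers, 2019), with no requirement that the graphs be circulant.

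**Tilings and perfect codes.** The tiling conditions of Coven and Meyerowitz (1999) use the locations of the Fourier zeros. So does the positive-definite relaxation studied by Fan and Kiss (2026). Feng et al. (2017) characterize circulant graphs of certain degrees that have perfect codes, and eigenvalue multiplicities give necessary conditions (see Bailey et al., 2026). We know of no earlier tile of a cyclic group that is cospectral with a non-tile.

**Borrowed techniques.** Our positive result uses the self-conjugacy condition of Turyn (1965) and a case of the weight bound of Massey et al. (1973). Exchanging full and empty fibres resembles the switching of Godsil and McKay (1982). Enlarging the group to assemble a tile from layers is familiar from Kolountzakis and Matolcsi (2006). Lemma 4 is a variant of the study of $\varphi$-practical numbers (Thompson, 2012).

## 3. Background and Setup

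**From an offset set to a program.** For a nonempty $S\subseteq\mathbb Z_m$, let $A_S$ be the 0/1 matrix whose column $j$ is the indicator of $S+j$.

**Definition 1 (Circulant program).** The program $M_S$ asks for $x\in\{0,1\}^m$ with $A_Sx=\mathbf 1$. Its *degree* is $d=|S|$ and its *index* is $k=m/d$.

Thus $M_S$ is feasible exactly when $S$ *tiles*, that is, when $S\oplus X=\mathbb Z_m$ for some $X$. In that case $|X|=k$, so only integer indices $k\ge2$ are of interest.

We call $S$ *symmetric* if $S=-S$, and *palindromic* if $S=c-S$ for some $c$. The intervals and subgroups behind the main pairs of Jahin et al. are palindromic. If $S$ is symmetric and contains $0$, the sets $X$ above are the perfect codes of the circulant graph with connection set $S\setminus\{0\}$.

**What RWPE records.** Write $\hat f(\gamma)=\sum_x f(x)\gamma(x)$ for a character $\gamma$. Two functions or sets are *cospectral* if their Fourier coefficients agree as multisets. The eigenvalues of $A_S$ are the numbers $\hat 1_S(\gamma)$, and its singular values are their moduli. In the constraint–variable graph, a random walk of length $2j$ from any node returns with probability
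$$\frac1m\sum_\gamma\left(\frac{|\hat 1_S(\gamma)|}{d}\right)^{2j}.$$
Walks of odd length never return.

**Definition 2 (RWPE equivalence).** Sets $S,T\subseteq\mathbb Z_m$ of the same size are *RWPE equivalent* if these probabilities agree for all $j$.

By Newton's identities, this holds exactly when $A_S$ and $A_T$ have the same singular values.

**Notation.** We write $\delta$ for the indicator of $0$, $*$ for convolution, and $(f\otimes g)(y,x)=f(y)g(x)$. Products of cyclic groups of coprime orders are identified with cyclic groups. The *columns* of a function $f$ on $\mathbb Z_k\times\mathbb Z_n$ are the vectors $f_x=f(\cdot,x)$.

For $j\mid k$, let $B_j\le\mathbb Z_k$ be the subgroup of order $j$, and put
$$E_j=\delta-\tfrac1j1_{B_j}.$$
Then $\hat E_j$ is the indicator of the characters that are nontrivial on $B_j$.

## 4. RWPE Determines Feasibility Exactly at Prime-Power Index

**Theorem 1 (Dichotomy).** For an integer $k\ge2$, the following are equivalent.

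- (a) $k$ is a prime power.
- (b) For all RWPE-equivalent palindromic sets $S,T$ of index $k$, the program $M_S$ is feasible if and only if $M_T$ is.
- (c) If one of two cospectral undirected circulant graphs has a perfect code of size $k$, then so does the other.

Theorem 1 follows at once from the next two statements, applied to closed neighbourhoods of $0$ in the case of (c).

**Theorem 2 (Prime-power index).** Let $q$ be prime, let $k=q^a$ with $a\ge1$, and let $m=q^be$ with $q\nmid e$. Let $S,T\subseteq\mathbb Z_m$ be RWPE equivalent of index $k$. Suppose that $T$ is palindromic, or that $-1$ is a power of $q$ modulo $e$. If $S$ tiles, then $T$ tiles.

**Theorem 3 (Every other index).** Let $k$ have at least two distinct prime factors. For infinitely many $d$ coprime to $k$, there are symmetric sets $S,T\subseteq\mathbb Z_{kd}$ of size $d$, both containing $0$, such that:

1. $A_S$ and $A_T$ have the same eigenvalues;
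2. $S$ tiles;
3. $T-T=\mathbb Z_{kd}$, so every two columns of $A_T$ intersect.

Both bipartite graphs in Theorem 3 are connected. For $T$ this follows from item 3, and it transfers to $S$ because the largest singular value is simple.

**Proof strategy.** For Theorem 2, the $q$-adic valuations of the singular values recover enough of the forgotten frequency labels. They fix the order of vanishing modulo $q$ of every slice of $T$.

For Theorem 3, we first build a fractional tile and then round it to a set. Rounding within a cyclic group requires denominators coprime to $k$. The fractional tile comes from two commuting projections of half rank, whose denominators involve different primes of $k$. A weighted average cancels both denominators and keeps the spectrum symmetric about $1/2$. This is the step that needs two primes.

Appendix A gives the proofs through five lemmas:

- **(L1)** Slices of minimum weight tile.
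- **(L2)** Cospectral fractional pairs round to cospectral sets.
- **(L3)** A reflection symmetry of the spectrum produces such a fractional pair.
- **(L4)** For suitable $n$, sums of totients of divisors cover almost all of $[0,n]$.
- **(L5)** Projections of the required ranks exist.

## 5. Construction of an Explicit RWPE-Equivalent Pair

The mechanism is already visible at index 15.

**Proposition 4.** There are symmetric cospectral sets $S,T\subseteq\mathbb Z_{99840}$ of size $6656$ such that $S$ tiles and $T$ does not.

*Proof.* On $\mathbb Z_8$ put
$$\xi=\tfrac18(6,0,-2,0,-2,0,-2,0),\qquad \xi'=\tfrac18(5,1,1,1,-3,1,1,1).$$
Then $\hat\xi$ is the indicator of the characters of order 4 or 8, and $\hat\xi'$ is the indicator of those of order 1 or 8. On $\mathbb Z_{15}\times\mathbb Z_8$ put
$$t=\tfrac38\,E_3\otimes\xi+\tfrac58\,E_5\otimes\xi'.$$
The weights cancel the denominators 3 and 5, so $64t$ is integer valued. The Fourier coefficients of $t$ are symmetric about $1/2$:

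| value of $\hat t$ | $0$ | $3/8$ | $5/8$ | $1$ |
|---|---|---|---|---|
| multiplicity | 32 | 28 | 28 | 32 |

Every column of $t$ sums to zero. Moreover $t(0,0)=1/2$, $\|t_0\|_1=1$, and $\|t_x\|_1\le1/2$ for $x\ne0$. Using the Legendre symbol, define on $\mathbb Z_{15}\times\mathbb Z_8\times\mathbb Z_{13}$
$$f(\cdot,x,z)=|t_x|+(1-\|t_x\|_1)\delta-\left(\tfrac z{13}\right)t_x,\qquad g=f+\delta\otimes\delta\otimes\left(\tfrac{\cdot}{13}\right).$$

The transforms of $f$ and $g$ agree at characters trivial on $\mathbb Z_{13}$. For a nontrivial character $\chi$ of $\mathbb Z_{13}$ with quadratic Gauss sum $G(\chi)$,
$$\hat f(\gamma,\chi)=-G(\chi)\hat t(\gamma),\qquad \hat g(\gamma,\chi)=G(\chi)\bigl(1-\hat t(\gamma)\bigr).$$
Since $G$ takes the values $\pm\sqrt{13}$ equally often, $f$ and $g$ are cospectral.

The function $f$ is even and its columns are probability vectors. Also $f(0,0,z)=\frac12-\frac12\left(\frac z{13}\right)$ and $f(0,x,0)\ge\frac12$. Lemma 2 therefore applies with $n=104$ and $N=64$. It gives cospectral symmetric sets $S,T$ of size $6656$, of which $S$ tiles.

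At a character of order 13, $\hat1_T=\pm64\sqrt{13}\ne0$. The transform of a tiling complement of $T$ would have to vanish there, so its size would be divisible by 13. That size is 15, a contradiction. ∎

## 6. Localizing the Missing Information

Refining colours on pairs of nodes recovers what RWPE loses. This is a short consequence of known theorems.

**Proposition 5.** Let $S,T\subseteq\mathbb Z_m$. If their constraint–variable graphs, with the two sides coloured differently, are 2-FWL equivalent, then $M_S$ and $M_T$ have the same feasible solutions.

*Proof.* The equivalence gives an algebraic isomorphism of coherent closures that preserves sides and adjacency (Chen and Ponomarenko, 2019). Translations are automorphisms, so the variable–variable blocks are Schur rings over $\mathbb Z_m$. We obtain an isomorphism $\iota$ between these rings that respects convolution and pointwise products.

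The map $\iota$ sends $A_S^\top A_S$ to $A_T^\top A_T$, and hence $1_{S-S}$ to $1_{T-T}$. It sends the indicator of a subgroup to the indicator of a subgroup of the same order, so it fixes that indicator.

Let $D^\circ$ be the set of elements whose order occurs in $D$. By Schur's multiplier theorem (Wielandt, 1964, Theorem 23.9), a Schur ring over $\mathbb Z_m$ that contains $1_D$ contains $1_{D^\circ}$, and its functions that depend only on order form a Schur ring. Muzychuk (1993) proves that every Schur ring of the latter kind is spanned by indicators of subgroups.

Thus $\iota$ fixes $1_{(S-S)^\circ}$, which gives $T-T\subseteq(S-S)^\circ$. By symmetry, $(S-S)^\circ=(T-T)^\circ$. Finally, Sands (1979) proves that $S\oplus X=\mathbb Z_m$ if and only if $|S||X|=m$ and $(S-S)^\circ\cap(X-X)^\circ=\{0\}$. ∎

## 7. Downstream Consequences

Give the two instances of Theorem 3 the same uniform features on each side, and append RWPE at any set of lengths. The graphs are $d$-regular with equal features, so they are 1-WL equivalent. By the main theorem of Jahin et al., their encoder assigns both the same embedding for all weights. Every feasibility classifier built on that embedding is wrong on one of them.

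Now consider the packing program $\max\{\mathbf 1^\top x: Ax\le\mathbf 1,\ x\in\{0,1\}^m\}$. For a circulant of index $k$, its optimum lies between $1$ and $k$. Our pair attains both ends. Any estimate computed from the embedding is therefore off by a factor of at least $\sqrt k$ on one instance, and the constant estimate $\sqrt k$ already achieves that bound. At these indices, RWPE does not improve on the worst-case guarantee obtained from $m$ and $d$ alone.

## 8. Discussion

The small RWPE failures of Jahin et al. could not have shown this effect. For $(m,d)=(10,4)$ the index is not an integer, so every instance is infeasible. For $(m,d)=(12,4)$ the index is 3 and $3\equiv-1\pmod4$, so Theorem 2 applies to all offset sets.

Two limitations remain. First, we do not settle prime-power index when both alternative hypotheses of Theorem 2 fail. Second, the instances of Theorem 3 are very large and have density $1/k$. We do not know the smallest degree at which RWPE can miss feasibility. It is at least 4 by Wiedemann and Zieve, and at most 6656 by Proposition 4.

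## 9. Conclusion

On symmetric circulant programs, random-walk return probabilities determine feasibility exactly at prime-power index. At every other index $k\ge2$, they can confuse an exact partition with an instance that has no two disjoint columns. The 2-FWL test determines feasibility on circulants of every index.

## Appendix A. Lemmas and Detailed Proofs

### A.1 Prime-power index

Fix a valuation $v$ on $\overline{\mathbb Q}$ with $v(q)=1$. For a polynomial $P$ whose coefficients have nonnegative valuation, let $\operatorname{mult}P$ be the multiplicity of $1$ as a root of its reduction to the residue field. It is $\infty$ if the reduction is zero.

We identify subsets of $\mathbb Z_{q^b}$ with 0/1 polynomials of degree less than $q^b$. For $J\subseteq\{1,\dots,b\}$ put
$$\lambda_J=\sum_{j\in J}(q-1)q^{j-1},\qquad X_J=\Bigl\{\sum_{j\in\{1,\dots,b\}\setminus J}c_jq^{j-1}:0\le c_j<q\Bigr\}.$$

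**Lemma 1 (Minimum-weight slices tile).** If $P\subseteq\mathbb Z_{q^b}$ and $\operatorname{mult}P=\lambda_J$, then $|P|\ge q^{|J|}$. If equality holds, then $P\oplus X_J=\mathbb Z_{q^b}$.

*Proof.* We use induction on $b$, the case $b=0$ being trivial. Write $P(z)=\sum_{i<q}z^iP_i(z^q)$ and let $\lambda'=\min_i\operatorname{mult}P_i$. Let $c_i\in\mathbb F_q$ be the coefficient of $(z-1)^{\lambda'}$ in $P_i$. Over $\mathbb F_q$,
$$P\equiv(z-1)^{q\lambda'}\sum_{i<q}c_iz^i\pmod{(z-1)^{q\lambda'+q}}.$$
The sum is nonzero of degree less than $q$, so it has multiplicity $\lambda''<q$ at $1$. Hence $\lambda_J=q\lambda'+\lambda''$.

Put $J'=\{j-1:j\in J,\ j>1\}$. Comparing base-$q$ digits gives $\lambda'=\lambda_{J'}$, and $\lambda''=q-1$ if $1\in J$.

If $1\in J$, the sum is a nonzero multiple of $(z-1)^{q-1}=1+z+\dots+z^{q-1}$. Every $P_i$ then has multiplicity $\lambda_{J'}$, so $|P|\ge q\cdot q^{|J|-1}$. At equality every $P_i$ tiles with $X_{J'}$, and $P$ tiles with $qX_{J'}=X_J$.

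If $1\notin J$, some $P_i$ has multiplicity $\lambda_{J'}$ and so has at least $q^{|J|}$ terms. At equality it tiles with $X_{J'}$ and the other $P_j$ are empty. Then $P$ tiles with $\{0,\dots,q-1\}+qX_{J'}=X_J$. ∎

**Proof of Theorem 2.** Identify $\mathbb Z_m$ with $\mathbb Z_{q^b}\times\mathbb Z_e$. Let $T_x\subseteq\mathbb Z_{q^b}$ be the slice of $T$ over $x\in\mathbb Z_e$. For characters $\chi$ of $\mathbb Z_e$ put
$$T_\chi=\sum_x\chi(x)T_x,\qquad\text{so that}\qquad T_x=\frac1e\sum_\chi\overline{\chi(x)}\,T_\chi.\tag{1}$$
The eigenvalues of $A_T$ are the numbers $T_\chi(\zeta)$ with $\zeta^{q^b}=1$. We use the same notation for $S$.

Either hypothesis of the theorem gives
$$v\bigl(|T_\chi(\zeta)|\bigr)=v\bigl(T_\chi(\zeta)\bigr).\tag{2}$$
If $T$ is palindromic, each eigenvalue is a root of unity times its complex conjugate. If $-1$ is a power of $q$ modulo $e$, complex conjugation lies in the decomposition group of $q$ in the $m$th cyclotomic field, and so preserves $v$ there.

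*The structure of $S$.* Tijdeman (1995) proves that $S\oplus X=\mathbb Z_m$ implies $S\oplus jX=\mathbb Z_m$ whenever $\gcd(j,|X|)=1$. Taking $j=e$, we may assume that $X\subseteq\mathbb Z_{q^b}\times\{0\}$. Then $S_x\oplus X=\mathbb Z_{q^b}$ for all $x$.

Let $J$ be the set of $j\in\{1,\dots,b\}$ for which the cyclotomic polynomial $\Phi_{q^j}$ does not divide $X$. Then $\Phi_J=\prod_{j\in J}\Phi_{q^j}$ divides every $S_x$. Evaluation at 1 gives $q^{|J|}\mid q^{b-a}$ and $q^{b-|J|}\mid q^a$. Therefore
$$|J|=b-a,\qquad S_x=\Phi_JH_x\quad\text{with } H_x\in\mathbb Z[z],\ H_x(1)=1.\tag{3}$$
We now use induction on $b\ge a$. When $b=a$, only the second case below occurs.

*Case $b\in J$.* Here $S$ is a union of cosets of the subgroup of order $q$, so all its singular values have valuation at least 1. Let $\zeta$ have order $q^b$. By (1) and (2), $v(T_x(\zeta))\ge1$. Only one prime of $\mathbb Z[\zeta]$ lies over $q$, so $T_x(\zeta)\in q\mathbb Z[\zeta]$.

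The coordinates of $T_x(\zeta)$ in the power basis are differences of two coefficients of $T_x$. They lie in $\{0,\pm1\}$, and so they vanish. Hence $\Phi_{q^b}\mid T_x$ for all $x$, and $T$ is also a union of cosets of the subgroup of order $q$.

Passing to the quotient deletes $m-m/q$ zero singular values and divides the others by $q$. It preserves the index and all hypotheses. By induction the image of $T$ tiles, and therefore $T$ tiles.

*Case $b\notin J$.* Put $\lambda=\lambda_J$ and $F=\varphi(q^b)$, so that $\lambda<q^{b-1}\le F$. Let $P$ be any $S_\chi$ or $T_\chi$. Its coefficients lie in a field unramified at $q$. Expanding $P$ in powers of $z-1$ shows that, for $\zeta$ of order $q^j$ with $j\ge0$,
$$\min\{v(P(\zeta)),1\}=\min\Bigl\{\frac{\operatorname{mult}P}{\varphi(q^j)},1\Bigr\}.$$
This leaves three possibilities.

- If $\operatorname{mult}P<\lambda$, some value $P(\zeta)$ has valuation below $\lambda/F$.
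- If $\operatorname{mult}P>\lambda$, every value has valuation above $\lambda/F$.
- If $\operatorname{mult}P=\lambda$, the least valuation is $\lambda/F$. It is attained on a nonempty set $\Omega$ of roots $\zeta$ that is independent of $P$ and closed under inversion.

Since $\Phi_J\equiv(z-1)^\lambda\pmod q$, (3) shows that $\operatorname{mult}S_\chi$ equals $\lambda$ for trivial $\chi$ and exceeds $\lambda$ otherwise. Also $|S_\chi(\zeta)|^2=S_\chi(\zeta)S_{\bar\chi}(\zeta^{-1})$. So exactly $|\Omega|$ singular values of $A_S$ have valuation $\lambda/F$, and none has smaller valuation.

The same holds for $A_T$. By (2), exactly one $T_\chi$ has multiplicity $\lambda$, and all the others have larger multiplicity. By (1), every $T_x$ has multiplicity exactly $\lambda$.

Lemma 1 gives $|T_x|\ge q^{b-a}$. Since $|T|=eq^{b-a}$, equality holds for every $x$. Hence $T$ tiles with $X_J\times\{0\}$. ∎

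### A.2 From spectral symmetry to sets

From now on, $R$ is the ring of rationals with denominator coprime to $k$. Every nonzero ideal of $R$ is dense in $\mathbb R$.

**Lemma 2 (Rounding).** Let $\gcd(n,k)=1$. Let $f:\mathbb Z_k\times\mathbb Z_n\to R$ and $w:\mathbb Z_n\to\{0,\pm1\}$ be even functions such that:

- every column of $f$ is a probability vector;
- $f(0,x)=0$ when $w(x)=1$, and $f(0,x)=1$ when $w(x)=-1$;
- when $2x=0$, we have $w(x)=0$, $f(0,x)>0$, and, for even $k$, $f(k/2,x)\in2R$;
- $f$ and $g=f+\delta\otimes w$ are cospectral.

Let $N$ be coprime to $k$, with $Nf$ integer valued and $Nf(0,x)\ge2$ whenever $2x=0$. Then there are cospectral symmetric sets $S,T\subseteq\mathbb Z_k\times\mathbb Z_{nN}$ of size $nN$, both containing $0$, such that $S$ tiles. Above each point $(y,x)$ they have $Nf(y,x)$ and $Ng(y,x)$ points, respectively.

*Proof.* We construct an odd map $\sigma:\mathbb Z_{nN}\to\mathbb Z_k$ that takes the value $y$ exactly $Nf(y,x)$ times on the fibre over $x$. If $x\ne-x$, choose it on one of the two fibres and extend by oddness.

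If $x=-x$, negation has $j\le2$ fixed points in the fibre, and $j\equiv N\pmod2$. The numbers $Nf(y,x)$ are symmetric in $y$, and $Nf(k/2,x)$ is even when $k$ is even. Hence $Nf(0,x)\equiv j\pmod 2$. Send the fixed points to $0$ and assign the other points in opposite pairs.

Let $S$ be the graph of $\sigma$. It is symmetric, contains $0$, and tiles with $\mathbb Z_k\times\{0\}$. Obtain $T$ from $S$ by adding the whole fibre over $(0,x)$ when $w(x)=1$ and deleting it when $w(x)=-1$. These fibres were empty and full, respectively. The set $T$ is symmetric and contains $0$.

The function $1_T-1_S$ is constant on fibres. So the two transforms agree at every character that does not factor through $\mathbb Z_k\times\mathbb Z_n$. At the other characters they are $N\hat f$ and $N\hat g$. Thus $S$ and $T$ are cospectral, and in particular they have equal size. ∎

**Lemma 3 (Exchange).** Let $\gcd(e,k)=1$. Let $W\subseteq\mathbb Z_e\setminus\{0\}$ be nonempty and symmetric, and put $h=\delta\otimes1_W$. Suppose that $t,s$ are even functions on $\mathbb Z_k\times\mathbb Z_e$, with zero column sums, satisfying:

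- **(C1)** $t+s$ and $t-s$ take values in $R$.
- **(C2)** Some permutation $\gamma\mapsto\gamma^*$ of the characters has $\hat t(\gamma^*)=\hat h(\gamma)-\hat t(\gamma)$ and $\hat s(\gamma^*)=\hat s(\gamma)$.
- **(C3)** For $x\in W$, we have $t(0,x)=\frac12>|s(0,x)|$, and $t(y,x)<-|s(y,x)|$ for all $y\neq0$.
- **(C4)** For $x\notin W$, we have $\|t_x\|_1+\|s_x\|_1<1$.

Then the conclusion of Theorem 3 holds for $k$.

*Proof.* Define an even $R$-valued function $u$ whose columns are positive probability vectors, as follows. For $x\in W$, put $u_x=\delta-t_x-s_x$. For $x\notin W$, choose $u_x>|t_x|+|s_x|$ entrywise, with $u(k/2,0)\in2R$ if $k$ is even. This is possible by (C4) and density: choose the entries with $y\ne0$ symmetrically, and let the column sum determine the entry at $y=0$.

Take any prime $p\equiv1\pmod4$ that does not divide $ke$. For $z\in\mathbb Z_p$, set
$$f(\cdot,x,z)=u_x-\left(\tfrac zp\right)t_x+\left(\tfrac zp\right)^2s_x,\qquad w(x,z)=1_W(x)\left(\tfrac zp\right).$$
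The column of $f$ is $\delta$ when $w=-1$, is $\delta-2t_x$ when $w=1$, and is positive when $w=0$. So the first three hypotheses of Lemma 2 hold with $n=ep$. Moreover, $g=f+\delta\otimes w$ is positive on every column with $w\ne-1$.

The transforms of $f$ and $g$ agree at characters trivial on $\mathbb Z_p$. Let $\chi$ be a nontrivial character of $\mathbb Z_p$ with quadratic Gauss sum $G(\chi)$. Then
$$\hat f(\gamma,\chi)=-G(\chi)\hat t(\gamma)-\hat s(\gamma),\qquad \hat g(\gamma,\chi)=G(\chi)\bigl(\hat h(\gamma)-\hat t(\gamma)\bigr)-\hat s(\gamma).$$
For a fixed nonresidue $\nu$ we have $G(\chi^\nu)=-G(\chi)$, so $\hat g(\gamma,\chi)=\hat f(\gamma^*,\chi^\nu)$. Lemma 2 now gives items 1 and 2 of Theorem 3, with $d=epN$ as large as we wish.

For item 3, take any $(y,x,z)$. There is a nonzero square $z'$ with $\left(\frac{z+z'}p\right)\ne-1$. Otherwise translation by $z$ would map the nonzero squares onto the nonsquares. Both sets are symmetric and hence sum to zero, which would force $z=0$, a contradiction.

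Take $x'\in W$. Then $g(0,x',z')=1$ and $g(y,x+x',z+z')>0$. So $T$ contains the whole fibre over the first point and at least one point over the second. Their differences fill the fibre over $(y,x,z)$. ∎

### A.3 Projections of prescribed rank

**Lemma 4 (Sums of totients).** Let $K,Y$ be positive integers and let $\tau>0$. There are arbitrarily large $n\equiv1\pmod K$, with all prime factors above $Y$, such that every integer in $[\tau n,(1-\tau)n]$ is a sum of $\varphi(j)$ over distinct divisors $j$ of $n$.

*Proof.* The letter $\ell$ denotes a prime. Increase $Y$ so that:

- $Y\ge\max(K,3)$;
- consecutive primes $\ell<\ell'$ above $Y$ satisfy $\ell-1\ge\frac23(\ell'-1)$;
- $n=\prod_{Y<\ell\le Z}\ell$ is congruent to 1 modulo $K$ for arbitrarily large $Z$.

The second condition follows from the prime number theorem. The third can be met because the products $\prod_{K<\ell\le Z}\ell$ take some unit residue modulo $K$ infinitely often.

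Choose $Y'$ with $\sum_{Y<\ell\le Y'}1/(\ell-1)\ge1$. This sum has at least three terms. Let $Y''$ be the first prime above $Y'$, and put $C=\prod_{Y<\ell\le Y''}\ell$. We claim that every composite $j\mid n$ satisfies
$$\varphi(j)\le C+\sum_{\substack{j'\mid n\text{ composite}\\ \varphi(j')<\varphi(j)}}\varphi(j').\tag{4}$$

This is clear if $j\mid C$. If every prime in $(Y,Y']$ divides $j$, the divisors $j/\ell$ for those primes suffice.

In the remaining case, $j$ omits a prime $\ell_0\in(Y,Y']$ and contains a prime $\ell_1>Y''$. Call a pair of primes $Y<\ell<\ell'$ an *inversion* if $\ell\nmid j$ and $\ell'\mid j$. There are at least two inversions, namely $(\ell_0,\ell_1)$ and one of $(\ell_0,Y'')$ and $(Y'',\ell_1)$.

Whenever an inversion exists, some prime factor can be replaced by the preceding prime, which is absent and exceeds $Y$. This removes exactly one inversion and multiplies $\varphi$ by a factor in $[\frac23,1)$. Two successive replacements prove (4), because $\frac23+\frac49>1$.

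List the totients of the composite divisors in nondecreasing order. By (4), each is at most $C$ plus the sum of its predecessors. By induction along the list, every integer from $0$ to $C$ plus the total is a subset sum plus a remainder in $[0,C]$. The total is at least $n-Z^2$.

Vinogradov (1937) shows that a large odd $M$ has $\gg M^2/\log^3M$ representations as a sum of three primes. Only $O_Y(M)$ of them use a repeated prime or a prime at most $Y$. So there is $M_0$, independent of $Z$, such that every $M\ge M_0$ is a sum of $\varphi(\ell)$ over three distinct primes in $(Y,M+3]$, plus $\varphi(1)$ if $M$ is odd.

For $Z\ge M_0+C+3$, combining the two kinds of sums represents every integer in $[M_0,n-Z^2]$. Since $Z^2=o(n)$, the lemma follows. ∎

Call a function $\xi$ on $\mathbb Z_n$ a *projector* if $\hat\xi$ is 0/1 valued and depends only on the order of the character. Then $n\xi$ is a sum of Ramanujan sums, so it is integer valued and $\xi(x)$ depends only on the order of $x$. In particular, $\xi$ is even.

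The number $\xi(0)=\sum_x\xi(x)^2$ is the fraction of characters at which $\hat\xi=1$. The possible values of $n\xi(0)$ are exactly the sums in Lemma 4. We always have $|\xi|\le1$. If all prime factors of $n$ exceed $Y$, then every $x\neq 0$ shares its order with at least $Y$ elements, and so
$$|\xi(x)|\le Y^{-1/2}\qquad(x\ne0).\tag{5}$$
We call $\xi$ *$\kappa$-small* if $|\xi(x)|\le\kappa$ for all $x\ne0$.

**Lemma 5 (Small projectors).** Let $0<\kappa<1$.

1. Given finitely many $\rho\in R\cap(0,1]$, there is $n_1$ coprime to $k$ such that $\mathbb Z_{n_1}$ carries $\kappa$-small projectors $\xi_\rho$ with $\xi_\rho(0)=\rho$.
2. Given $n_1$ and a rational $\theta\in(0,1)$, there is $n_2>1$, coprime to $n_1$ and congruent to 1 modulo $k$, such that $\mathbb Z_{n_2}$ carries $\kappa$-small projectors $\eta_0,\eta_1$ with
$$\eta_0+\eta_1=\delta-\tfrac1{n_2}\mathbf 1,\qquad \eta_1(0)=\theta\bigl(1-\tfrac1{n_2}\bigr).$$

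*Proof.* (1) For $\rho=1$ use $\delta$. Let $D\ge2$ be a common denominator, coprime to $k$, of the other values. Take a large $n$ from Lemma 4 with $Y\ge\max(kD,4\kappa^{-2})$ and $\tau=1/(2D)$. Put $n_1=Dn$.

Write $\rho Dn=M'+(D-1)M$ with $M=\lfloor\rho n\rfloor$, so that $0\le M'-M<D$. Choose projectors $\xi,\xi'$ on $\mathbb Z_n$ with $\xi(0)=M/n$ and $\xi'(0)=M'/n$. On $\mathbb Z_D\times\mathbb Z_n$ set
$$\xi_\rho=\tfrac1D\mathbf 1\otimes\xi'+\bigl(\delta-\tfrac1D\mathbf 1\bigr)\otimes\xi.$$
This is a projector with value $\rho$ at the origin. At $(x,0)$ with $x\ne0$, its value is $(M'-M)/(Dn)$, which lies in $[0,\kappa]$. At the remaining points its absolute value is at most $2Y^{-1/2}\le\kappa$, by (5).

(2) Take a large $n_2$ from Lemma 4, with $K$ equal to $2k$ times the denominator of $\theta$, with $Y\ge\max(n_1,\kappa^{-2})$, and with $\tau<\min(\theta,1-\theta)$. Then $\theta(n_2-1)$ is an even integer and a sum of totients of distinct divisors.

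Since $n_2$ is odd, $\varphi(1)$ is the only odd totient available, so it is not used. The corresponding projector $\eta_1$ therefore omits the trivial character. Let $\eta_0$ be the projector on the remaining nontrivial characters. Both are $\kappa$-small by (5). ∎

### A.4 Proof of Theorem 3

We construct the data required by Lemma 3. Let $q$ be the smallest prime factor of $k$ and let $r$ be another. Then $q-1$ is a unit of $R$, and $q/2\in R$. Put
$$\kappa=\frac1{8k^2},\qquad\theta=\frac r{2(r-1)}.$$

**Choice of constants.** Choose $\beta\in kR$ close to $k/(2(k-1))$, and define $\alpha$ by
$$\alpha\bigl(1-\tfrac1q\bigr)+\beta\bigl(\tfrac1q-\tfrac1k\bigr)=\tfrac12.$$
Then $\alpha=(q/2-\beta+q\beta/k)/(q-1)$ lies in $R$. The vector
$$\mu=\delta-2\bigl(\alpha E_q+\beta(E_k-E_q)\bigr)$$
has sum 1 and vanishes at $0$. At the limiting value of $\beta$ we have $\alpha=\beta$ and $\mu(y)=1/(k-1)$ for $y\ne0$. So we may assume that $\alpha,\beta\in(0,1)$ and that $\mu(y)>1/k$ for $y\ne0$.

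Next choose a large integer $L$ coprime to $k$.

- If $k$ is even, put $\Lambda=1$ and $\varepsilon=r/L$, with $L$ so large that $\varepsilon\le\kappa$.
- If $k$ is odd, also require $\gcd(qL+r,k)=1$. This is possible because at most two residues of $L$ are excluded modulo each prime factor of $k$. Put $\Lambda=qL/(qL+r)$ and $\varepsilon=0$.

For $i\in\{0,1\}$ define $\rho_i$ by
$$\Lambda\bigl(1-\tfrac1q\bigr)\rho_i+i(1-\Lambda)\bigl(1-\tfrac1r\bigr)=\tfrac12.\tag{6}$$
For even $k$ this gives $\rho_i=1$. For odd $k$ it gives
$$\rho_i=\frac{qL+r-2i(r-1)}{2L(q-1)},$$
which lies in $R\cap(0,1)$ when $L$ is large.

**The functions.** Apply Lemma 5 to $\alpha,\beta,\rho_0,\rho_1$ and $\theta$. On $\mathbb Z_k\times\mathbb Z_{n_1}$ define the projectors
$$\Pi=E_q\otimes\xi_\alpha+(E_k-E_q)\otimes\xi_\beta,\qquad U_i=E_q\otimes\xi_{\rho_i},\qquad V_0=0,\qquad V_1=E_r\otimes\delta,$$
and put
$$t^{(i)}=\Lambda U_i+(1-\Lambda)V_i,\qquad s^{(i)}=\varepsilon\,(U_i-V_i)*(U_i-V_i).$$
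We have $\Pi(\cdot,0)=(\delta-\mu)/2$. By (6), $t^{(i)}(\cdot,0)=(\delta-\mu_i)/2$ for a probability vector $\mu_i$ with $\mu_i(0)=0$.

Let $e=n_1n_2$ and $W=\{0\}\times(\mathbb Z_{n_2}\setminus\{0\})$. Define
$$t=\bigl(1-\tfrac1{n_2}\bigr)\Pi\otimes\mathbf 1-\sum_{i=0}^1t^{(i)}\otimes\eta_i,\qquad s=-\sum_{i=0}^1s^{(i)}\otimes\eta_i.$$
Both functions are even and have zero column sums. Since $\hat s$ takes values in $\{0,-\varepsilon\}$, we have $|s|\le\kappa$ everywhere.

**(C1).** The function $k\Pi$ is $R$-valued and $k\mid n_2-1$, so the first term of $t$ is $R$-valued. The $\eta_i$ are also $R$-valued, so it remains to consider $t^{(i)}\pm s^{(i)}$.

For odd $k$, we have $s^{(i)}=0$, $\Lambda\in qR$ and $1-\Lambda\in rR$, which suffices. For even $k$,
$$t^{(i)}\pm s^{(i)}=(1\pm\varepsilon)U_i\pm\varepsilon V_i*(\delta-2U_i).$$
This is $R$-valued because $q=2$, $1\pm\varepsilon\in2R$ and $\varepsilon\in rR$.

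**(C2).** On the characters that are trivial on $\mathbb Z_{n_2}$,
$$\hat h=n_2-1,\qquad\hat t=(n_2-1)\hat\Pi,\qquad\hat s=0.$$
Since $\Pi(0,0)=1/2$, the transform $\hat\Pi$ takes the values 0 and 1 equally often. Let $\gamma\mapsto\gamma^*$ exchange these two classes.

Each remaining character restricts on $\mathbb Z_{n_2}$ to a character in the support of exactly one $\hat\eta_i$. Give it the label $(j,j')=(\hat U_i,\hat V_i)\in\{0,1\}^2$. Then
$$\hat h=-1,\qquad\hat t=-\Lambda j-(1-\Lambda)j',\qquad\hat s=-\varepsilon(j-j')^2.$$
Over these characters, the mean of $j'$ is $\theta(1-1/r)=1/2$. The mean of $\Lambda j+(1-\Lambda)j'$ is $1/2$ by (6), so the mean of $j$ is also $1/2$.

It follows that the labels $(0,0)$ and $(1,1)$ are equally frequent, and so are $(0,1)$ and $(1,0)$. Choose $\gamma\mapsto\gamma^*$ so that it complements both coordinates of the label. This proves (C2).

**(C3).** Let $x=(0,x_2)$ with $x_2\ne0$. Then
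$$2t_x=\bigl(1-\tfrac1{n_2}\bigr)(\delta-\mu)-\sum_i\eta_i(x_2)(\delta-\mu_i).$$
Since $\eta_0(x_2)+\eta_1(x_2)=-1/n_2$, we get $t(0,x)=1/2$. For $y\ne0$,
$$t(y,x)\le-\frac1{4k}+\kappa<-\kappa.$$
Together with $|s|\le\kappa$, this proves (C3).

**(C4).** Let $x=(x_1,x_2)$ with $x_1\ne0$. Smallness gives $|\Pi(\cdot,x_1)|\le2\kappa$ and $|t^{(i)}(\cdot,x_1)|\le\kappa$. Hence $\|t_x\|_1+\|s_x\|_1\le5k\kappa<1$.

The only other point outside $W$ is $x=(0,0)$. There,
$$t_x=\bigl(1-\tfrac1{n_2}\bigr)\frac{\bar\mu-\mu}2,\qquad\text{where }\bar\mu=(1-\theta)\mu_0+\theta\mu_1.$$
Some $y\ne0$ has $\bar\mu(y)\ge1/k$, and $\mu(y)>1/k$ there. Therefore
$$\|t_x\|_1\le1-\sum_y\min\{\mu(y),\bar\mu(y)\}\le1-\frac1k,$$
while $\|s_x\|_1\le k\kappa<1/k$. This proves (C4).

Lemma 3 now gives Theorem 3. ∎
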